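# Dyadic Regression with Sample Selection without a Bandwidth or a First Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the panel dyadic sample selection model of Sakamoto (2024), the slope is estimated by kernel-weighting the pairs whose estimated selection index barely changes. We show that neither the kernel nor the preliminary estimate is needed. Ranking the missing outcomes lowest, and then highest, produces two maximum score problems, and the true slope uniquely minimizes the sum of their values. The resulting estimator has no tuning parameter and needs no moments of the outcome. With $n$ nodes, its error is an average of independent node-level terms plus a remainder of order $n^{-2/3}$. It is therefore $\sqrt n$-asymptotically normal in every non-degenerate direction, even when node shocks prevent the selection coefficients from being estimated faster than $\sqrt n$. We also give a confidence interval that is uniformly valid under any pattern of degeneracy. The same construction removes the bandwidth from Kyriazidou's panel model and from the cross-sectional selection model.

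**Keywords:** Dyadic Data, Sample Selection, Fixed Effects, Maximum Score, Saddle Point.

## 1. Introduction

A trade or migration flow is recorded only when the two parties are linked, and links form for reasons related to the size of the flow. Sakamoto (2024) studies this problem in a two-period model with fixed effects and time-varying node shocks. As in Kyriazidou (1997), selection bias cancels for pairs whose selection index is the same in both periods. Such pairs have probability zero, so the index is estimated in a first step and the pairs are then weighted by a kernel.

When the node shocks are non-degenerate, that estimator converges at rate $\sqrt n$, and its limit depends on neither the bandwidth nor the kernel. Is smoothing needed at all? The answer matters for two reasons. Sakamoto's simulations show that smoothing bias distorts coverage, and correcting it takes a second bandwidth. The theory also requires a first step that converges faster than $\sqrt n$, and leaves slower first steps open. Node shocks in the link equation can make such a fast first step impossible (Proposition 2).

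This paper gives an estimator with no smoothing and no first step. For a candidate slope $b$, record whether each pair's residual rises or falls, treating a missing outcome as $-\infty$. Do the same with a missing outcome treated as $+\infty$. Fit each set of signs by maximum score, using the selection regressors. At the true slope, one hyperplane is best for both problems. At any other slope, the total score can be raised by separating the two hyperplanes. We therefore choose the $b$ that makes the total score *smallest*.

Under Lipschitz conditions, the error of this estimator is $O_p(\sigma n^{-1/2}+n^{-2/3})$, where $\sigma$ measures the strength of the node shocks. No estimator does better under those conditions. With one more order of smoothness, we obtain a linear expansion whose influence function includes the cost of not knowing the selection coefficients. The expansion leads to a confidence interval that needs no bias correction or derivative estimation.

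Three limitations should be stated. We assume that all regressors but one have bounded changes. In degenerate and very smooth designs, a well-tuned kernel estimator with a fast first step converges faster than $n^{2/3}$. Finally, our results are theoretical, and we report no simulations.

This paper is related to the literature on bounds under selection. Our basic inequality applies the nesting argument of Lee (2009) and Honoré and Hu (2020) to the time symmetry used by Kyriazidou (1997) and Honoré and Kyriazidou (2000). Without its outcome term, it is the inequality of Manski (1987). Replacing missing outcomes by extreme values is also familiar from bounds analysis; see Khan, Ponomareva and Tamer (2016) for censored panels. What is new here is the min–max characterization, which turns such inequalities into an asymptotically linear point estimator. To our knowledge, all earlier point estimators under Kyriazidou's assumptions require a smoothing parameter.

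The paper also draws on the theory of non-smooth estimators (Kim and Pollard, 1990; Sherman, 1993; Subbotin, 2007). The closest work is Chiang and Rafi (2026). They show that under two-way clustering the error of maximum score is approximately a Gaussian term plus a cube-root term, and they derive the law of both. Our estimator has the same two scales. Their theory concerns maximizers of a sample average, so it does not cover our saddle point. Their uniform coverage result also requires the error of the contrast of interest to be of the same order as that of the whole vector, which ours does not.

## 2. Model

### 2.1. Setup

There are $n$ nodes and $N=\binom n2$ undirected dyads. For $i<j$ and $t=1,2$,
$$
Y_{ijt}=W_{ijt}'\beta+A_{ij}+\epsilon_{ijt},\qquad d_{ijt}=\mathbf 1\{R_{ijt}'\gamma+B_{ij}\ge\eta_{ijt}\}.
$$
We observe $R_{ijt}\in\mathbb R^{1+q}$ and $d_{ijt}$, and we observe $Y_{ijt}$ when $d_{ijt}=1$. The vector $W_{ijt}\in\mathbb R^p$ is a subvector of $R_{ijt}$. We normalize $\gamma=(1,\gamma_2')'$ and fix compact parameter sets $\mathcal B\ni\beta$ and $\mathcal G=\{1\}\times\mathcal G_2\ni\gamma$. The fixed effects may be correlated with the regressors. Write $\mathcal X_{ij}=(R_{ij1},R_{ij2},A_{ij},B_{ij})$.

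**Assumption 1.** There are i.i.d. vectors $\zeta_i$ and, independently of them, i.i.d. vectors $\zeta_{ij}$ such that
$$(\mathcal X_{ij},\epsilon_{ij1},\epsilon_{ij2},\eta_{ij1},\eta_{ij2})=\tau(\zeta_i,\zeta_j,\zeta_{ij}),$$
where $\tau$ is measurable and symmetric in its first two arguments.

In Sakamoto's model, $\zeta_i$ collects the covariates, fixed effects and time-varying shocks of node $i$. From now on, a variable without a dyad subscript refers to dyad $12$, and $\Delta$ denotes period 1 minus period 2. Let $D=d_1d_2$ and $v=\Delta R'\gamma$.

### 2.2. Identification

**Assumption 2.** Given $\mathcal X$, the vectors $(\epsilon_1,\epsilon_2,\eta_1,\eta_2)$ and $(\epsilon_2,\epsilon_1,\eta_2,\eta_1)$ have the same law.

This is the exchangeability condition of Kyriazidou and Sakamoto. For $s=\pm1$, with $\operatorname{sgn}0=0$, define the observable scores
$$
m_s(b)=\Delta d+sD\operatorname{sgn}(\Delta Y-\Delta W'b)\in\{-1,0,1\}.
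$$
Here $m_+$ is the sign of the differenced residual when missing outcomes rank lowest, and $-m_-$ is that sign when they rank highest. Define
$$
M_s(g,b)=\tfrac12E[\operatorname{sgn}(\Delta R'g)\,m_s(b)],\qquad Q(b)=\sup_{g\in\mathcal G}M_+(g,b)+\sup_{g\in\mathcal G}M_-(g,b).
$$
Let $\underline w\le\overline w$ be the two values of $R_t'\gamma+B$, and let
$$\varpi=P(\underline w<\eta_1\le\overline w,\ \eta_2>\underline w\mid\mathcal X).$$

**Proposition 1.** *Suppose that Assumptions 1–2 hold. For $s=\pm1$, almost surely,*
$$
\operatorname{sgn}(v)\,E[m_s(\beta)\mid\mathcal X]\ge\varpi\ge0,
$$
*and $E[m_s(\beta)\mid\mathcal X]=0$ when $v=0$. Consequently, $Q(b)\ge Q(\beta)$ for every $b$.*

In words, the selection bias in the sign of $\Delta\epsilon$ never exceeds the change in the probability of a link.

Theorem 1 below shows that the minimizer is unique, for the following reason. The sum $m_++m_-=2\Delta d$ does not involve $b$, so using $g=\gamma$ in both problems always earns $Q(\beta)$. If $b\ne\beta$, the score $m_+(b)$ has a non-zero conditional mean on the hyperplane $v=0$. Tilting the hyperplane then yields a first-order gain at a second-order cost.

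### 2.3. Estimation

Let $\hat M_s(g,b)=(2N)^{-1}\sum_{i<j}\operatorname{sgn}(\Delta R_{ij}'g)\,m_{s,ij}(b)$. The *min–max score estimator* is any measurable
$$
\hat\beta_n\in\arg\min_{b\in\mathcal B}\hat Q(b),\qquad \hat Q(b)=\max_{g_+\in\mathcal G}\hat M_+(g_+,b)+\max_{g_-\in\mathcal G}\hat M_-(g_-,b).
$$
The extrema are attained because the criteria take finitely many values.

The outcome of dyad $ij$ enters with a weight proportional to $\operatorname{sgn}(\Delta R_{ij}'g_+)-\operatorname{sgn}(\Delta R_{ij}'g_-)$. Only the wedge between the two hyperplanes receives weight. This wedge takes the place of the kernel window, and the inner maximizations choose its position and width.

When $p=q=1$, each inner maximum takes one pass through the sorted dyads, and $\hat Q$ changes only at the ratios $\Delta Y_{ij}/\Delta W_{ij}$. Exact computation then takes $O(N^2)$ operations. In higher dimensions, the problem is combinatorial, as it is for maximum score.

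## 3. Asymptotic Analysis

### 3.1. Regularity Conditions

Let $z$ be the last $q$ coordinates of $\Delta R$. Since $\Delta R=(v-z'\gamma_2,z')'$, we can write $\Delta W=Lz+lv$ for a non-random matrix $L$ and vector $l$. Fix a constant $K\ge1$.

**Assumption 3.**

1. The sets $\mathcal B$ and $\mathcal G_2$ have diameter at most $K$ and contain the balls of radius $1/K$ around $\beta$ and $\gamma_2$.
2. $\|z\|\le K$, and the eigenvalues of $E[zz']$ are at least $1/K$.
3. The eigenvalues of $LL'$ are at least $1/K$.

Part (3) is the exclusion restriction: $L$ has full row rank exactly when some regressor outside $W$ has a non-zero coefficient in $\gamma$.

Suppose that $v$ has a conditional density $f(v\mid z,\zeta_1)$, and define
$$
k_s(v,u\mid z,\zeta_1)=f(v\mid z,\zeta_1)\,E[m_s(\beta+u)\mid v,z,\zeta_1].
$$
Let $f(v\mid z)$ and $\bar k_s(v,u\mid z)$ be the averages of these two functions over the law of $\zeta_1$ given $z$.

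**Assumption 4.** The following hold almost surely, for suitable versions.

1. $f\le K$, and $k_s$ is $K$-Lipschitz in $(v,u)$ on $\{|v|\le K^2,\ \|u\|\le K\}$.
2. $f(v\mid z)E[\varpi\mid v,z]\ge|v|/K$ for $|v|\le1/K$.
3. The measure $P(D=1,(v,\Delta\epsilon)\in\cdot\mid z)$ has a density $\mu(v,e\mid z)\le K$, and $\mu\ge1/K$ for $|v|,|e|\le1/K$.

Part (1) conditions on only one node, so the covariates of the other node can supply the smoothness. Part (2) says that links respond to the index and that $\eta$ is not perfectly persistent. Part (3) is the usual density condition of median regression.

**Assumption 5.** There are functions $h_s$ and $\mu_0$ such that, almost surely, for $|v|,|e|\le1/K$,
$$
|\bar k_s(v,0\mid z)-h_s(z)v|\le Kv^2,\qquad |\mu(v,e\mid z)-\mu_0(z)|\le K(|v|+|e|).
$$

For an example, let $w=(\underline w+\overline w)/2$. Suppose that, given $(z,\zeta_1)$, the vector $(v,\eta_1-w,\eta_2-w,\Delta\epsilon)$ is the sum of a Gaussian vector with a fixed non-singular law and an independent term. Suppose also that the laws of this term given $z$ are uniformly tight. Then $k_s$ and $\mu$ are mixtures of smooth functions with bounded derivatives, and the joint density given $z$ is bounded below on compact sets. Assumptions 4–5 follow for large $K$. A Gaussian node component in the first regressor and Gaussian dyad components in the errors are a typical source of this structure.

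Let $\mathcal P_0$ be the class of models satisfying Assumptions 1–4, and let $\mathcal P$ be the subclass that also satisfies Assumption 5. A statement holds *uniformly* over a class if it holds along every sequence of models in the class.

### 3.2. Asymptotic Normality

Define
$$
\psi_s(\zeta_1)=2E[z\,k_s(0,0\mid z,\zeta_1)\mid\zeta_1],\qquad \sigma^2=E\|\psi_+\|^2+E\|\psi_-\|^2.
$$
The functions $\psi_s$ are bounded and have mean zero. They vanish if Assumption 2 continues to hold given $(\mathcal X,\zeta_1)$, as it does in Sakamoto's model without node shocks.

**Theorem 1.** *For every model in $\mathcal P_0$, $\beta$ is the unique minimizer of $Q$ on $\mathcal B$. Uniformly over $\mathcal P_0$,*
$$\|\hat\beta_n-\beta\|=O_p(\sigma n^{-1/2}+n^{-2/3}).$$

For the limit distribution, define
$$
H_s=E[h_s(z)zz'],\qquad G=2E[\mu_0(z)zz']L',\qquad J=G'(H_+^{-1}+H_-^{-1})G,
$$
$$
\phi=J^{-1}G'(H_+^{-1}\psi_+-H_-^{-1}\psi_-),\qquad\Sigma=E[\phi\phi'].
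$$

**Theorem 2.** *Uniformly over $\mathcal P$,*
$$
\hat\beta_n-\beta=\frac1n\sum_{i=1}^n\phi(\zeta_i)+O_p(n^{-2/3}).
$$
*In particular, for a fixed model in $\mathcal P$ and $c\in\mathbb R^p$:*

1. *If $c'\Sigma c>0$, then $\sqrt n\,c'(\hat\beta_n-\beta)\to_d\mathcal N(0,c'\Sigma c)$.*
2. *If $c'\Sigma c=0$, then $c'(\hat\beta_n-\beta)=O_p(n^{-2/3})$, even if other directions are non-degenerate.*

To interpret $\phi$, write $\psi_\pm=\psi_d\pm\psi_y$ and $H_\pm=H_d\pm H_y$, which separates the link and outcome parts of the scores. With one excluded regressor, so that $p=q$,
$$\phi=G^{-1}(\psi_y-H_yH_d^{-1}\psi_d).$$
The term $\psi_y$ is the Hájek projection of a sign moment taken on the pairs with $v=0$. The second term is the error in locating those pairs, $H_d^{-1}\psi_d$, multiplied by the slope $H_y$ of the selection bias. This term is absent when the first step is assumed to be negligible.

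### 3.3. Confidence Intervals

Fix $c\neq0$ and $\alpha\in(0,1)$. Fix also a sequence $\kappa_n\to\infty$ with $\kappa_n=o(n^{1/3})$, such as $\log\log n$. This sequence has no units and does not affect the point estimate. The procedure is as follows.

1. For each set $I$ of $\lfloor n/2\rfloor$ nodes, compute the criterion $\hat Q_I$ on the subnetwork induced by $I$.
2. Collect its near-minimizers, $\hat{\mathcal B}_I=\{b\in\mathcal B:\hat Q_I(b)\le\min\hat Q_I+\kappa_nn^{-4/3}\}$.
3. Compute $\Gamma_I=\sup_{b\in\hat{\mathcal B}_I}|c'(b-\hat\beta_n)|$.
4. Let $\hat\Gamma$ be the $1-\alpha$ quantile of $\Gamma_I$ across $I$, and report $CI=[c'\hat\beta_n-\hat\Gamma,\ c'\hat\beta_n+\hat\Gamma]$.

Half-sampling, as in Wu (1990), reproduces the linear term. The level sets, a device of Chernozhukov, Hong and Tamer (2007), absorb the remainder.

**Theorem 3.** *We have $\liminf_{n}\inf_{P\in\mathcal P}P(c'\beta\in CI)\ge1-\alpha$. Uniformly over $\mathcal P$,*
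$$
\hat\Gamma=\{\Phi^{-1}(1-\alpha/2)+o_p(1)\}\sqrt{c'\Sigma c/n}+O_p(\sqrt{\kappa_n}\,n^{-2/3}).
$$
*For a fixed model with $c'\Sigma c>0$, the coverage probability converges to $1-\alpha$.*

Thus, in a non-degenerate direction, the interval is asymptotically as short as the normal interval with known variance.

### 3.4. Limits on Other Estimators

Standard two-point arguments show that the rate in Theorem 1 cannot be improved over $\mathcal P_0$, and that a fast first step need not exist.

**Proposition 2.** *Let $p=q=1$ and $\mathcal B=\mathcal G_2=[-1,1]$, and let $K$ be large enough. There is $c_0>0$ such that the following hold for all large $n$.*

1. *For every $\bar\sigma\in[0,1]$ and every estimator $\tilde\beta$, some model in $\mathcal P_0$ with $\sigma\le\bar\sigma$ has $P\{|\tilde\beta-\beta|\ge c_0(\bar\sigma n^{-1/2}+n^{-2/3})\}\ge1/4$.*
2. *For every estimator $\tilde\gamma_2$, some model in $\mathcal P$ has $P\{|\tilde\gamma_2-\gamma_2|\ge c_0n^{-1/2}\}\ge1/4$.*

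Assumptions 9–10 of Sakamoto (2024) require a first-step error of order $o_p(n^{-1/2})$. By part (2), no estimator meets that requirement uniformly over $\mathcal P$, the class on which Theorems 2 and 3 hold.

## 4. Extension

### 4.1. Independent Units

If $\zeta_i$ is constant, the dyads are $N$ independent units and the model is that of Kyriazidou (1997). Then $\sigma=0$, and Theorem 1 gives an estimator with error $O_p(N^{-1/3})$ and no bandwidth. In this case the proof applies to any sample size $N$, with $n$ replaced by $\sqrt N$.

### 4.2. Cross-Sectional Selection

Consider the model of Heckman (1979) without normality: $Y_i=W_i'\beta+\epsilon_i$ is observed when $R_i'\gamma\ge\eta_i$. The data are i.i.d., and $(\epsilon_i,\eta_i)$ is independent of $R_i$.

Give each observation an independent uniform label. In each pair, call the member with the smaller label period 1 and the other period 2. Assumptions 1–2 then hold with $A_{ij}=B_{ij}=0$. The labels do not affect the estimator, because swapping the periods changes the sign of both $\Delta R$ and $m_s$.

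Each inner problem is now a maximum rank correlation problem (Han, 1987). If the pairs satisfy Assumptions 3–5, Theorems 2 and 3 give $\sqrt n$-asymptotic normality and valid intervals. The estimator needs neither the kernel of Ahn and Powell (1993) nor the monotone control function on which the tuning-free method of Liu and Yu (2022) relies.

## 5. Conclusion

The slope of the dyadic selection model is identified on a set of pairs of probability zero, yet it can be estimated without choosing a neighborhood of that set. Two maximum score problems that agree only at the true slope locate the set and determine the window together. The resulting estimator is asymptotically linear and accounts for the unknown link coefficients. We have bounded its cube-root remainder but have not derived the law of that remainder. Doing so could sharpen the interval in degenerate directions.

## Appendix A. Proofs

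The positive constants $c_0$ and $C$ may change from line to line. They depend only on $K$, the dimensions and the parameter sets. We work along an arbitrary sequence of models in the relevant class. An $O_p$ term in an inequality never depends on the parameter value appearing in that inequality. All suprema are of jointly measurable processes over Borel sets, and so are universally measurable.

### Proof of Proposition 1

Condition on $\mathcal X$ and suppose that $v\ge0$, so that period 1 has index $\overline w$. Let $D^*=\mathbf 1\{\eta_1\le\underline w,\eta_2\le\underline w\}$. By Assumption 2,
$$E[D^*\operatorname{sgn}\Delta\epsilon]=0,\qquad E[\Delta d]=P(\underline w<\eta_1\le\overline w).$$
Since $D-D^*=\mathbf 1\{\underline w<\eta_1\le\overline w,\ \eta_2\le\underline w\}$,
$$|E[D\operatorname{sgn}\Delta\epsilon]|\le E[D-D^*]=E[\Delta d]-\varpi.$$
This proves the claims for $v>0$ and for $v=0$. For $v<0$, swap the periods. Doing so changes the signs of $v$ and $m_s$, and leaves $\varpi$ unchanged by Assumption 2.

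It follows that $\gamma$ maximizes both $M_+(\cdot,\beta)$ and $M_-(\cdot,\beta)$. Hence
$$Q(b)\ge M_+(\gamma,b)+M_-(\gamma,b)=E[\operatorname{sgn}(v)\Delta d]=Q(\beta).\qquad\blacksquare$$

### Proof of Theorem 1

*Step 0: Decomposition.* Let $\theta=(a,u)\in\Theta=(\mathcal G_2-\gamma_2)\times(\mathcal B-\beta)$, and define
$$\ell_{s,\theta}=\tfrac12\{\operatorname{sgn}(v+z'a)-\operatorname{sgn}v\}\,m_s(\beta+u).$$
Let $S_s(\theta)$ be its mean and $\hat S_s(\theta)$ its average over dyads. Both vanish at $a=0$. Since $m_++m_-$ does not involve $b$, the function
$$\hat T(u)=\sum_s\max_a\hat S_s(a,u)$$
differs from $\hat Q(\beta+u)$ by a term free of $u$.

With integrals understood as signed,
$$
E[\ell_{s,\theta}\mid\zeta_1]=E\Big[\int_{-z'a}^0k_s(v,u\mid z,\zeta_1)\,dv\,\Big|\,\zeta_1\Big],\qquad S_s(\theta)=E\int_{-z'a}^0\bar k_s(v,u\mid z)\,dv.\tag{A.1}
$$
Put $\rho_{s,\theta}(\zeta_1)=2E[\ell_{s,\theta}\mid\zeta_1]-a'\psi_s(\zeta_1)$ and $\bar\psi_s=n^{-1}\sum_i\psi_s(\zeta_i)$. Since $E\psi_s=0$ by Lemma 1 below,
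$$\hat S_s(\theta)=S_s(\theta)+a'\bar\psi_s+\mathcal H_s(\theta)+\mathcal R_s(\theta),$$
where
$$
\mathcal H_s(\theta)=\frac1n\sum_i\{\rho_{s,\theta}(\zeta_i)-E\rho_{s,\theta}\},
$$
$$
\mathcal R_s(\theta)=\frac1N\sum_{i<j}\{\ell_{s,\theta,ij}-E[\ell_{s,\theta,ij}\mid\zeta_i]-E[\ell_{s,\theta,ij}\mid\zeta_j]+S_s(\theta)\}.
$$
We use three lemmas, which are proved at the end of the appendix. Each assumes that the model is in $\mathcal P_0$.

**Lemma 1.** *We have $E\psi_s=0$, and the following hold.*

1. *$S_s(a,u)\le-c_0\|a\|^2+C\|a\|\|u\|$ on $\Theta$.*
2. *There is a constant $\lambda>0$ such that, for all $u\in\mathcal B-\beta$, we have $(-\lambda L'u,u)\in\Theta$ and $S_+(-\lambda L'u,u)\ge c_0\|u\|^2$.*
3. *Under Assumption 5, the eigenvalues of $H_s$ and $J$ lie in $[c_0,C]$, and for $\|\theta\|\le c_0$,*
$$|S_s(\theta)+\tfrac12a'H_sa+s\,a'Gu|\le C\|\theta\|^3.$$

**Lemma 2.** $\sup_{\theta\in\Theta}|\mathcal H_s(\theta)|/(\|\theta\|^2+n^{-4/3})=O_p(n^{-1/2}\log n)$.

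**Lemma 3.** *Let $\chi(\zeta_1)\in\mathbb R^{q+p}$ satisfy $E\chi=0$ and $\|\chi\|\le C$, and let $\bar\chi=n^{-1}\sum_i\chi(\zeta_i)$. For every fixed $\nu>0$,*
$$\sup_{\theta\in\Theta}\{|\mathcal R_s(\theta)-\mathcal R_s(\bar\chi)|-\nu\|\theta-\bar\chi\|^2\}=O_p(n^{-4/3}).$$

*Step 1: Identification.* By Proposition 1 and Lemma 1(2),
$$Q(\beta+u)-Q(\beta)=\sum_s\sup_aS_s(a,u)\ge S_+(-\lambda L'u,u)+S_-(0,u)\ge c_0\|u\|^2.$$

*Step 2: Rate.* Let $r_n=\sigma n^{-1/2}+n^{-2/3}$. We have $E\|\bar\psi_s\|^2\le\sigma^2/n$. Combine this with Young's inequality, Lemma 2, and Lemma 3 with $\chi=0$. For every fixed $\nu>0$,
$$|\hat S_s(\theta)-S_s(\theta)|\le\nu\|\theta\|^2+O_p(r_n^2)\quad\text{on }\Theta.\tag{A.2}$$
Take $\nu$ small. Lemma 1(1) gives $\min\hat T\le\hat T(0)\le O_p(r_n^2)$. Evaluating $\hat S_\pm$ at the points used in Step 1 gives $\hat T(u)\ge c_0\|u\|^2-O_p(r_n^2)$. Thus, for all $u\in\mathcal B-\beta$,
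$$\|u\|^2\le C\{\hat T(u)-\min\hat T\}+O_p(r_n^2).\tag{A.3}$$
Setting $u=\hat\beta_n-\beta$ completes the proof. $\blacksquare$

### Proof of Theorem 2

*Step 1: Localization.* Any maximizer $\hat a$ of $\hat S_s(\cdot,u)$ has $\hat S_s(\hat a,u)\ge0$. By Lemma 1(1) and (A.2), it satisfies $\|\hat a\|\le C\|u\|+O_p(r_n)$.

Let $e_n=n^{-9/20}$, so that $r_n=o(e_n)$. With probability tending to one, $\|\hat\beta_n-\beta\|\le e_n$, and for all $\|u\|\le e_n$ the inner maxima are attained in $\|a\|\le Ce_n$.

*Step 2: The quadratic problem.* Define
$$\tilde S_s(a,u)=a'\bar\psi_s-\tfrac12a'H_sa-s\,a'Gu,\qquad a_s(u)=H_s^{-1}(\bar\psi_s-sGu),$$
and let $\bar\phi=n^{-1}\sum_i\phi(\zeta_i)$. Completing the square in $a$ gives
$$\tilde S_s(a,u)=\tilde S_s(a_s(u),u)-\tfrac12(a-a_s(u))'H_s(a-a_s(u)).\tag{A.4}$$
Completing it in $u$ gives, for some $T_0$ free of $u$,
$$\sum_s\tilde S_s(a_s(u),u)=\frac12\sum_s(\bar\psi_s-sGu)'H_s^{-1}(\bar\psi_s-sGu)=T_0+\tfrac12(u-\bar\phi)'J(u-\bar\phi).\tag{A.5}$$

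*Step 3: Approximation.* The point $\tilde\theta_s=(a_s(\bar\phi),\bar\phi)$ is the node average of $(H_s^{-1}(\psi_s-sG\phi),\phi)$. This function is bounded and has mean zero, so Lemma 3 applies at $\tilde\theta_s$.

On $\|\theta\|\le Ce_n$, the errors in Lemma 1(3) and Lemma 2 are $O(n^{-27/20})$ and $O_p(n^{-7/5}\log n)$. Both are $o_p(n^{-4/3})$. Also,
$$\|\theta-\tilde\theta_s\|^2\le2\|a-a_s(u)\|^2+C\|u-\bar\phi\|^2.$$
Therefore, on this ball,
$$|\hat S_s(\theta)-\tilde S_s(\theta)-\mathcal R_s(\tilde\theta_s)|\le2\nu\|a-a_s(u)\|^2+C\nu\|u-\bar\phi\|^2+O_p(n^{-4/3}).$$

Take $4\nu$ below the smallest eigenvalue of $H_s$. We bound the maximum over $a$ from above using (A.4), and from below by evaluating at $a=a_s(u)$. For $\|u\|\le e_n$, this gives
$$\Big|\max_a\hat S_s(a,u)-\tilde S_s(a_s(u),u)-\mathcal R_s(\tilde\theta_s)\Big|\le C\nu\|u-\bar\phi\|^2+O_p(n^{-4/3}).$$

*Step 4: Conclusion.* Sum over $s$, use (A.5), and reduce $\nu$ if necessary. With $T_1=T_0+\sum_s\mathcal R_s(\tilde\theta_s)$, we have for $\|u\|\le e_n$
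$$c_0\|u-\bar\phi\|^2-O_p(n^{-4/3})\le\hat T(u)-T_1\le C\|u-\bar\phi\|^2+O_p(n^{-4/3}).\tag{A.6}$$
Both $\bar\phi$ and $\hat\beta_n-\beta$ lie in this ball with probability tending to one, and $\hat T(\hat\beta_n-\beta)\le\hat T(\bar\phi)$. Hence
$$\|\hat\beta_n-\beta-\bar\phi\|=O_p(n^{-2/3}),\qquad\min\hat T=T_1+O_p(n^{-4/3}).\tag{A.7}$$
Part (1) follows from the central limit theorem. In part (2), $c'\phi=0$ almost surely. $\blacksquare$

### Proof of Theorem 3

Normalize $\|c\|=1$. Let $\sigma_c^2=c'\Sigma c$ and $\delta_n=\sqrt{\kappa_n}\,n^{-2/3}=o(n^{-1/2})$.

*Step 1: Reduction to the linear term.* Draw $I$ uniformly and independently of the data. The induced subnetwork is a sample of $\lfloor n/2\rfloor$ nodes from the same model, so (A.3), (A.6) and (A.7) apply to it. Let $\bar\phi_I$ be the average of $\phi$ over $I$. Since $\kappa_n\to\infty$, with probability tending to one $\hat{\mathcal B}_I$ contains the ball of radius $c_0\delta_n$ around $\beta+\bar\phi_I$, and lies in the concentric ball of radius $C\delta_n$.

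Let $Z_I=|c'(\bar\phi_I-\bar\phi)|$. By Theorem 2, $\hat\beta_n=\beta+\bar\phi+o_p(\delta_n)$. After adjusting the constants, with probability tending to one,
$$Z_I+c_0\delta_n\le\Gamma_I\le Z_I+C\delta_n.$$
By Markov's inequality, the fraction of sets $I$ for which this fails is $o_p(1)$. Write $Z_{(x)}$ for the $x$ quantile of $Z_I$ across $I$. For every small fixed $\nu>0$, with probability tending to one,
$$Z_{(1-\alpha-\nu)}+c_0\delta_n\le\hat\Gamma\le Z_{(1-\alpha+\nu)}+C\delta_n.\tag{A.8}$$

*Step 2: Two cases.* By passing to subsequences, we may assume that $n\sigma_c^2$ is either bounded or divergent.

Suppose that it is bounded. By Chebyshev's inequality, $c'\bar\phi$ and each $Z_{(x)}$, $0<x<1$, are $O_p(1/n)$. Then $c'(\hat\beta_n-\beta)=o_p(\delta_n)$, while $\hat\Gamma$ has exact order $\delta_n$ by (A.8). Coverage tends to one, and the stated expansion holds.

Suppose that $n\sigma_c^2\to\infty$. Since $\phi$ is bounded, Lindeberg's theorem gives $\sqrt n\,c'\bar\phi/\sigma_c\to_d\mathcal N(0,1)$. Since $E(c'\phi)^4\le C\sigma_c^2$, the sample variance of $x_i=c'\phi(\zeta_i)$ is $\sigma_c^2(1+o_p(1))$. It follows that
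$$\max_i(x_i-\bar x)^2\Big/\sum_i(x_i-\bar x)^2\to_p0.$$
Under this condition, the standardized mean of a random half-sample is asymptotically standard normal (Hájek, 1960). Its variance before standardizing is $\sigma_c^2n^{-1}(1+o_p(1))$. Hence $\sqrt n\,Z_{(x)}/\sigma_c\to_p\Phi^{-1}((1+x)/2)$.

Letting $\nu\downarrow0$ in (A.8) gives the expansion of $\hat\Gamma$. It also gives the coverage bound, because $|c'(\hat\beta_n-\beta)|\le|c'\bar\phi|+o_p(\delta_n)$. For a fixed model with $\sigma_c>0$, we have $\delta_n=o(\sigma_c/\sqrt n)$, so coverage tends to $1-\alpha$. $\blacksquare$

### Proof of Proposition 2

We use Le Cam's two-point bound. If two laws of the data have Kullback–Leibler divergence at most $1/2$, then under one of them any estimator errs by at least half the parameter separation with probability at least $1/4$.

Let $x_i$ have an infinitely differentiable density on $\mathbb R$ that is positive exactly on $(-1/2,1/2)$. Independently, let $z_i=\pm1/2$ with equal probabilities. Set
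$$R_{ij1}=-R_{ij2}=\tfrac12(x_i+x_j,\ z_i+z_j)',\qquad A_{ij}=B_{ij}=0,$$
and let $W$ be the second coordinate of $R$. For $|\beta|,|\gamma_2|\le1/4$, Assumption 3 holds. Also, $f(v\mid z,\zeta_1)$ is smooth, and $f(v\mid z)$ is bounded below near zero.

*Step 1: The term $n^{-2/3}$.* Take $\gamma_2=0$, $\beta\in\{0,\delta\}$ and $\zeta_i=(x_i,z_i)$. Then $|v|\le1$ and $\overline w=-\underline w=|v|/2$. Given the regressors, let the pairs $(\epsilon_{ijt},\eta_{ijt})$ be independent across dyads and periods, with $\eta_{ijt}$ uniform on $[-1,1]$. Put
$$\pi=P(\eta_t>\underline w\mid\eta_t\le\overline w,\mathcal X)=\frac{|v|}{1+|v|/2},\qquad y=-z\operatorname{sgn}(v)\min(\beta,|v|/2).$$
Let $\Lambda$ be the logistic density. In both periods, give $\epsilon_t$ the conditional density
$$\Lambda(e+y/2)\ \text{ if }\eta_t\le\underline w,\qquad\frac{\Lambda(e-y/2)-(1-\pi)\Lambda(e+y/2)}{\pi}\ \text{ if }\eta_t>\underline w.$$
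The second expression is a density, because $\log\Lambda$ is 1-Lipschitz and $|y|\le\pi$. The periods are conditionally i.i.d., so Assumption 2 holds.

Given selection, the error is logistic with location $y/2$ in the high-index period and $-y/2$ in the other. Let $F_0$ be the distribution function of the difference of two independent logistic variables. Then
$$k_s=f(v\mid z,\zeta_1)\Big[\frac v2+s\,\frac{1-v^2/4}{4}\big\{1-2F_0\big(zu+z\min(\beta,|v|/2)\big)\big\}\Big].$$
This function is Lipschitz and vanishes at the origin, so $\sigma=0$. Also, $\varpi\ge|v|/4$, and $\mu$ is bounded above everywhere and bounded below near the origin. Both models are therefore in $\mathcal P_0$.

The regressors and links have the same law in the two models. Given them, the observed outcomes are independent logistic variables with locations $\pm z(\beta-|v|/2)_+/2$. The divergence between two such variables is at most the square of their shift. The total divergence is thus at most $CN\delta^2P(|v|\le2\delta)\le CN\delta^3$. Take $\delta$ to be a small multiple of $n^{-2/3}$.

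*Step 2: The terms of order $n^{-1/2}$.* For $\varsigma\in(0,1]$, let
$$\epsilon_{ijt}=\varsigma(U_{it}+U_{jt})+U_{ijt},\qquad\eta_{ijt}=\varsigma(V_{it}+V_{jt})+V_{ijt}.$$
All shocks are independent standard normal, and $\zeta_i$ now includes the shocks of node $i$. The dyad shocks make $k_s$ and $\mu$ smooth and give the lower bounds in Assumption 4, uniformly in $\varsigma$. These models are therefore in $\mathcal P$.

At $v=0$, the conditional mean of $m_s(\beta)$ is a Lipschitz function of $\varsigma(U_{1t},V_{1t})_{t=1,2}$ that vanishes at zero. Hence $\sigma\le C\varsigma$.

The parameters affect the data only through $\varsigma U_{it}\pm\beta z_i/2$ and $\varsigma V_{it}\mp\gamma_2z_i/2$, where the upper sign applies to $t=1$. The divergence from the model with $\beta=\gamma_2=0$ is therefore at most $n(\beta^2+\gamma_2^2)/\varsigma^2$.

For part (1) with $\bar\sigma>0$, take $\varsigma$ a small multiple of $\bar\sigma$ and $(\beta,\gamma_2)=(\varsigma/(4\sqrt n),0)$. Then use whichever of Steps 1 and 2 gives the larger separation. For part (2), take $\varsigma=1$ and $(\beta,\gamma_2)=(0,1/(4\sqrt n))$. $\blacksquare$

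### Proofs of Lemmas

#### Proof of Lemma 1

By Proposition 1 and Assumption 4(2), for almost every $v$,
$$\operatorname{sgn}(v)\,\bar k_s(v,0\mid z)\ge K^{-1}|v|\,\mathbf 1\{|v|\le1/K\}.\tag{A.9}$$
Continuity forces $\bar k_s(0,0\mid z)=0$, so $E\psi_s=0$.

*Part (1).* Use (A.1), (A.9) and $|z'a|\le K^2$ to get
$$S_s(a,0)\le-(2K)^{-1}E\min(|z'a|,1/K)^2\le-c_0\|a\|^2.$$
The Lipschitz condition gives $|S_s(a,u)-S_s(a,0)|\le C\|a\|\|u\|$.

*Part (2).* Put $y=z'L'u$. By the definition of $\mu$, for almost every $v$,
$$\bar k_s(v,u\mid z)=\bar k_s(v,0\mid z)-2s\int_0^{y+v\,l'u}\mu(v,e\mid z)\,de.\tag{A.10}$$
Let $v\to0$. Assumption 4(3) and $|y|\le C$ give
$$-y\,\bar k_+(0,u\mid z)\ge2K^{-1}|y|\min(|y|,1/K)\ge c_0y^2.$$
For a small constant $\lambda$, the point $a=-\lambda L'u$ is admissible by Assumption 3(1), and $z'a=-\lambda y$. By (A.1) and the Lipschitz condition,
$$S_+(a,u)\ge E[-\lambda y\,\bar k_+(0,u\mid z)]-\tfrac12K\lambda^2Ey^2\ge(c_0\lambda-\tfrac12K\lambda^2)Ey^2.$$
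The claim follows for small $\lambda$, since $Ey^2\ge\|u\|^2/K^2$.

*Part (3).* By (A.9) and Assumption 4, both $h_s$ and $\mu_0$ take values in $[1/K,K]$. Assumption 3 then gives the eigenvalue bounds. By (A.10) and Assumption 5, near the origin,
$$\bar k_s(v,u\mid z)=h_s(z)v-2s\mu_0(z)z'L'u+O(v^2+\|u\|^2).$$
Substituting this into (A.1) gives the expansion. $\blacksquare$

#### Proof of Lemma 2

By (A.1),
$$\rho_{s,\theta}(\zeta_1)=2E\Big[\int_{-z'a}^0\{k_s(v,u\mid z,\zeta_1)-k_s(0,0\mid z,\zeta_1)\}\,dv\,\Big|\,\zeta_1\Big].$$
On $\Theta\cap\{\|\theta\|\le\delta\}$, this function is $C\delta$-Lipschitz in $\theta$ and vanishes at zero. By Hoeffding's inequality, $\mathcal H_s$ has sub-Gaussian increments there for the metric $C\delta\|\theta-\theta'\|/\sqrt n$. Dudley's entropy bound gives
$$E\sup_{\|\theta\|\le\delta}|\mathcal H_s(\theta)|\le C\delta^2/\sqrt n.$$
Divide by $\delta^2$ and sum over the $O(\log n)$ radii $\delta=2^jn^{-2/3}$, $j\ge0$, needed to cover $\Theta$. $\blacksquare$

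#### Proof of Lemma 3

Say that a class $\mathcal F$ with envelope $F$ is of *VC type* if, for every probability measure $\Pi$ and every $x\in(0,1)$, it can be covered by $(C/x)^C$ balls of radius $x\|F\|_{L^2(\Pi)}$ in $L^2(\Pi)$. We use three standard facts.

- **(F1)** A VC-subgraph class is of VC type for any envelope, with constants depending only on its index (van der Vaart and Wellner, 1996, Theorem 2.6.7).
- **(F2)** For a class of VC type and independent $X_i$, we have $E\sup_{g\in\mathcal F}|\sum_i\{g(X_i)-Eg(X_i)\}|\le C\{\sum_iEF(X_i)^2\}^{1/2}$ (Pollard, 1990, Section 7).
- **(F3)** For a VC-type class of symmetric kernels and i.i.d. $X_1,\dots,X_m$, we have $E\sup_{g\in\mathcal F}|\sum_{i<j}g^\circ(X_i,X_j)|\le Cm(EF^2)^{1/2}$, where $g^\circ$ is the degenerate Hoeffding projection of $g$ (Nolan and Pollard, 1987; Chen and Kato, 2020, Section 5).

Drop the subscript $s$. For a non-random set of nodes $I$, let $\mathcal R^I$ be the part of the sum defining $\mathcal R$ that has both nodes in $I$, still divided by $N$. Define
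$$\Xi^I_\nu(\theta_0)=\sup_{\theta\in\Theta}\{|\mathcal R^I(\theta)-\mathcal R^I(\theta_0)|-\nu\|\theta-\theta_0\|^2\}.$$
In this proof, constants may also depend on $\nu$.

*Step 1: Local oscillation.* Fix $\theta_0=(a_0,u_0)\in\Theta$ and $\delta>0$. Consider the class
$$\mathcal F=\{\ell_\theta-\ell_{\theta_0}:\theta\in\Theta,\ \|\theta-\theta_0\|\le\delta\}.$$
The parameter enters only through the signs of the two affine forms $v+z'a$ and $\Delta\epsilon-\Delta W'u$. Hence $\mathcal F$ is VC-subgraph with bounded index (van der Vaart and Wellner, 1996, Lemmas 2.6.15–2.6.18).

Every $\ell_\theta$ vanishes unless $|v|\le K^2$, and in that case $\|\Delta W\|\le C$. An envelope is therefore
$$F=\mathbf 1\{|v+z'a_0|\le K\delta\}+2D\,\mathbf 1\{|v|\le K^2,\ |\Delta\epsilon-\Delta W'u_0|\le C\delta\}.$$
The density bounds in Assumption 4 give $EF^2\le C\delta$.

For $g\in\mathcal F$, split each summand of $\mathcal R^I(\theta)-\mathcal R^I(\theta_0)$ into two parts: $g_{ij}-E[g_{ij}\mid\zeta_i,\zeta_j]$, and the degenerate projection of $E[g_{ij}\mid\zeta_i,\zeta_j]$. The first parts are independent given all the $\zeta_i$, so (F2) applies conditionally. By Jensen's inequality, the kernels $E[g\mid\zeta_1,\zeta_2]$ form a class of VC type with envelope $E[F^2\mid\zeta_1,\zeta_2]^{1/2}$, so (F3) applies to the second parts. Together,
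$$E\sup_{\|\theta-\theta_0\|\le\delta}|\mathcal R^I(\theta)-\mathcal R^I(\theta_0)|\le C\sqrt\delta/n.$$

*Step 2: A fixed center.* For $y>0$, put $\delta_j=2^j\sqrt y\,n^{-2/3}$. If $\Xi^I_\nu(\theta_0)>yn^{-4/3}$, then for some $j\ge0$ the supremum in Step 1 at radius $\delta_j$ exceeds $\min(1,\nu/4)\delta_j^2$. By Markov's inequality,
$$P\{\Xi^I_\nu(\theta_0)>yn^{-4/3}\}\le\frac Cn\sum_{j\ge0}\delta_j^{-3/2}\le Cy^{-3/4}.\tag{A.11}$$

*Step 3: Decoupling.* The center $\bar\chi$ depends on the same nodes as $\mathcal R$. To separate them, divide the nodes into three blocks $I_1,I_2,I_3$ of nearly equal size. Then
$$\mathcal R=\mathcal R^{I_1\cup I_2}+\mathcal R^{I_1\cup I_3}+\mathcal R^{I_2\cup I_3}-\mathcal R^{I_1}-\mathcal R^{I_2}-\mathcal R^{I_3}.$$
Since $\nu$ is arbitrary, it suffices to show that $\Xi^I_\nu(\bar\chi)=O_p(n^{-4/3})$ whenever $I$ omits at least $n/4$ nodes.

Let $X=n^{-1}\sum_{i\notin I}\chi(\zeta_i)$. This vector is independent of $(\mathcal R^I,\bar\chi-X)$. Choose orthonormal coordinates in which $\operatorname{Var}\chi=\operatorname{diag}(\omega_1^2,\dots,\omega_{p+q}^2)$, and set $\delta=n^{-2/3}$.

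Let $\tilde\chi$ be an independent copy of $\chi$. For $\|\xi\|_\infty\le1/\delta$ and large $n$, we have $|\xi'(\chi-\tilde\chi)|/n\le1$. Since $\cos x\le1-x^2/3$ on $[-1,1]$,
$$|Ee^{\mathrm i\xi'\chi/n}|^2=E\cos\frac{\xi'(\chi-\tilde\chi)}n\le1-\frac2{3n^2}\sum_k\omega_k^2\xi_k^2.$$
Hence $|Ee^{\mathrm i\xi'X}|\le\exp\{-\sum_k\omega_k^2\xi_k^2/(12n)\}$.

We now follow Esseen (1966). The indicator of $[-\delta/2,\delta/2]$ is bounded by a constant times the non-negative function $x\mapsto\delta\int_{-1/\delta}^{1/\delta}(1-\delta|\xi|)e^{\mathrm i\xi x}d\xi$. Taking products, every coordinate cube $\mathcal C$ of side $\delta$ satisfies
$$P(X\in\mathcal C)\le C\delta^{p+q}\int_{\|\xi\|_\infty\le1/\delta}|Ee^{\mathrm i\xi'X}|\,d\xi\le C\prod_k\min\Big(1,\frac{\delta\sqrt n}{\omega_k}\Big).\tag{A.12}$$
A factor with $\omega_k=0$ is read as one.

*Step 4: Conclusion.* Fix $y_1\ge1$. By Chebyshev's inequality, $\bar\chi$ lies in the box $\{x:|x_k|\le y_1\omega_k/\sqrt n\text{ for all }k\}$ except with probability at most $(p+q)/y_1^2$. Cover this box by at most $\prod_k\{1+2y_1\omega_k/(\delta\sqrt n)\}$ cubes of side $\delta$. For large $n$, these cubes lie in $\Theta$.

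If $\bar\chi$ belongs to a cube with center $\theta_0$, the triangle inequality gives
$$\Xi^I_\nu(\bar\chi)\le2\,\Xi^I_{\nu/2}(\theta_0)+C\delta^2.$$
Call the cube *bad* if $\Xi^I_{\nu/2}(\theta_0)>y\delta^2$. Condition on $(\mathcal R^I,\bar\chi-X)$ and use the independence of $X$. The probability that a given cube is bad and contains $\bar\chi$ is then at most the product of the bounds (A.11) and (A.12). Summing over the cubes,
$$P\{\Xi^I_\nu(\bar\chi)>(2y+C)n^{-4/3}\}\le\frac{p+q}{y_1^2}+C(1+2y_1)^{p+q}y^{-3/4}.$$
Choosing first $y_1$ and then $y$ large completes the proof. $\blacksquare$
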